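# Critical window of unsupervised feature learning in a restricted Boltzmann machine with binary synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A restricted Boltzmann machine with $N$ binary synapses begins to learn a planted feature of strength $\beta$ when the number of examples per synapse exceeds $\alpha_c=\beta^{-4}$. At this point the replica formula and its later proofs say only that the overlap with the feature tends to zero. We determine its size and its limiting distribution. The transition has width $N^{-1/3}$. Inside this window the overlap is of order $N^{-1/3}$, and its rescaled posterior law converges to an explicit random measure built from the Airy point process. Everywhere below the window the overlap is asymptotically Gaussian. Just above it, the replica symmetric value is correct up to a factor $1+o(1)$. We also find the free energy and the entropy, with bounded error below and inside the window. At the critical point both contain the term $\frac1{12}\ln N$. All statements are proved for binary data, binary synapses and every $\beta>0$.

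## I. Introduction

How many unlabeled examples are needed before a hidden feature can be learned? The restricted Boltzmann machine (RBM) with one hidden neuron is among the simplest networks in which this question has a sharp answer. Huang and Toyoizumi [1] formulated it as a Bayesian inference problem. Huang [2] derived its replica symmetric solution and predicted that the overlap with the true feature leaves zero at the data density $\alpha_c=\beta^{-4}$. The simulations in [2] deviate from this prediction near $\alpha_c$.

The replica calculation has since been extended to several hidden neurons [3,4], and the training dynamics has been analyzed rigorously [5]. Miolane [6] proved the replica formula for the corresponding model with Gaussian data, and universality arguments of the type in [7] carry it over to binary data. For Gaussian data at fixed $\alpha<\alpha_c$, El Alaoui and Jordan [8] obtained the leading corrections to the overlap and the free energy. These results do not resolve the transition itself.

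Two other lines of work do reach critical points. For spiked random matrices, the critical laws of the top eigenvalue [9,10] and of its eigenvector overlap [11] are known. They describe a spectral estimator, not the posterior over binary vectors. For the Sherrington–Kirkpatrick (SK) model, which has no planted feature, Talagrand [12] proved Gaussian overlaps on the high-temperature side of the window. Du and Huang [13,14] recently found the overlap law at the critical temperature; see [15,16] for related results. They note that their comparison of Ising and spherical spins does not work on the low-temperature side of the window.

Here we solve the finite-size problem for the RBM posterior. Theorem 1 gives the law of the overlap along every sequence with $\limsup\alpha\beta^4\le1$, which is the whole range where the limiting replica overlap is zero. It covers the full critical window and the crossover regimes on both sides, with no gap between them. In particular, as $\alpha\downarrow\alpha_c$, the replica overlap is correct to relative error $o(1)$ as soon as $N^{1/3}(\alpha-\alpha_c)\to\infty$. Theorem 2 gives the corresponding free energy and entropy.

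Several tools are borrowed. We use information percolation [17], a Lindeberg replacement in the spirit of [7], the contour representation of spherical models [18], and a loop-equation estimate modeled on [19]. The idea of comparing the cube with the sphere through the ratio of their partition functions is due to Du and Huang [13,14]. In the planted model we combine it with a percolation cutoff and an exact identity for the inverse ratio, which lets the comparison pass beyond the critical point.

Section II defines the model and states the results. Section III treats the approach from below and passes to Gaussian data. Section IV passes to the spherical model and solves it. We conclude in Sec. V. Technical estimates and the entropy calculation are in the appendices.

## II. The restricted Boltzmann machine and its critical properties

### A. Learning with binary synapses

The true feature $\xi^*$ is uniform on $\{\pm1\}^N$. Independent pairs $(\sigma^a,h_a^*)\in\{\pm1\}^N\times\{\pm1\}$, $a\le M=\alpha N$, are drawn with probability proportional to $\exp(\beta h\,\xi^*\!\cdot\sigma/\sqrt N)$. Only the $\sigma^a$ are observed, and the posterior is

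$$P(\xi\mid\{\sigma^a\})=\frac1Z\prod_{a}\cosh\frac{\beta\,\xi\cdot\sigma^a}{\sqrt N}.\tag{1}$$

Equivalently, $x^*=(\xi^*,h^*)$ is uniform, and given $x^*$ the $\sigma_i^a$ are independent with means $\theta\xi_i^*h_a^*$, where $\theta=\tanh(\beta/\sqrt N)$.

We write $\langle\cdot\rangle$ for the posterior average over independent replicas $x^\gamma=(\xi^\gamma,h^\gamma)$, and $\mathbb E$ for the average over $x^*$ and the data. By the Nishimori identity, $x^0=x^*$ behaves under $\mathbb E\langle\cdot\rangle$ as one more replica. The overlaps are
$$R_{\gamma\gamma'}=\xi^\gamma\!\cdot\xi^{\gamma'}/N,\qquad R'_{\gamma\gamma'}=h^\gamma\!\cdot h^{\gamma'}/M,\qquad R=R_{01},\qquad R'=R'_{01}.$$

The parameters $\alpha,\beta$ may depend on $N$ within a compact subset of $(0,\infty)$, on which the constants $c,C$ depend. Put $p=\theta^2$ and $\kappa=\alpha^{-1/2}$, so that $\kappa=\beta^2$ at $\alpha_c$. Define

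$$\epsilon=NMp^2-1=\alpha\beta^4-1+O(1/N),\qquad \ell=[(1+\kappa)N]^{-1/3},\qquad t=\frac{\epsilon}{(1+\kappa)\ell}.\tag{2}$$

Under the Nishimori condition, the saddle-point equations of [2] reduce to $q=F(\alpha\beta^2F(\beta^2q))$. Here $F(x)=\int Dz\tanh(x+\sqrt xz)=x-x^2+O(x^3)$ and $Dz$ is the standard Gaussian measure. As $\alpha\downarrow\alpha_c$, the positive solution satisfies

$$q_{\rm RS}\sim\frac{\beta^4(\alpha-\alpha_c)}{1+\beta^2}.\tag{3}$$

This corrects the slope $\beta^2$ stated in [2]. In particular $q_{\rm RS}\sim t\ell$ when $t\to\infty$ and $\epsilon\to0$.

### B. The law of the overlap

Let $\chi_1>\chi_2>\cdots$ be the Airy$_1$ point process, the edge limit of the Gaussian orthogonal ensemble. Let $\nu_k$ be independent squares of standard normal variables, independent of the $\chi_k$. Define

$$\mathfrak g(\zeta)=\lim_{L\to\infty}\Big[\sum_k\nu_k\Big(\frac1{\zeta-\chi_k}-\frac1{iL-\chi_k}\Big)-\sqrt{iL}\Big],\tag{4}$$

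and define $\mathfrak m(\zeta)$ by the same formula with all $\nu_k=1$. The limits are in probability, and square roots are principal. The function $\mathfrak g$ is a form of the Airy–Green function of [10].

For real $t$, put $V(\zeta)=-1/(t/2+\mathfrak g(\zeta))$, choose $\zeta_0>\chi_1$ with $t/2+\mathfrak g(\zeta_0)<0$, and set

$$I_t(\tau)=\int_{\zeta_0-i\infty}^{\zeta_0+i\infty}\sqrt{V(\zeta)}\,\exp\Big\{\frac12\int_{\zeta_0}^{\zeta}\Big(\frac t2-\mathfrak m\Big)-\frac{\tau^2}2V(\zeta)\Big\}\,d\zeta.\tag{5}$$

The proof will show that these objects exist, and that $I_t(\tau)/I_t(0)$ is almost surely a characteristic function that does not depend on $\zeta_0$. Let $\mathcal P_t$ be the corresponding random probability measure.

**Theorem 1.** *Let $N\to\infty$.*

*(i) If $t\to-\infty$, then $\sqrt{N|\epsilon|}\,R$ converges in law under $\mathbb E\langle\cdot\rangle$ to a standard normal variable.*

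*(ii) If $t\to t_0\in\mathbb R$, then the posterior law of $R/\ell$, given $\xi^*$ and the data, converges in distribution to $\mathcal P_{t_0}$ in the weak topology.*

*(iii) If $t\to+\infty$ and $\epsilon\to0$, then $|R|/q_{\rm RS}\to1$ in probability.*

*In each case all moments under $\mathbb E\langle\cdot\rangle$ converge as well.*

The minimum mean-square error per entry for estimating $\xi^*\xi^{*\mathrm T}$ is $1-\mathbb E\langle R^2\rangle$. Theorem 1 therefore gives a single learning curve. With $\Phi(t)=\mathbb E\int r^2\,\mathcal P_t(dr)$,

$$\mathbb E\langle R^2\rangle=(1+o(1))\,\ell^2\,\Phi(t)\qquad\text{whenever }\limsup\epsilon\le0.\tag{6}$$

Indeed, diagonal sequences in Theorem 1 show that $\Phi$ is continuous, with $\Phi(t)\sim1/|t|$ at $-\infty$ and $\Phi(t)\sim t^2$ at $+\infty$. It is nondecreasing by Eq. (9) below, hence positive. Equation (6) follows by taking subsequences.

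### C. Free energy and entropy

Let $S$ be the mean Shannon entropy of the posterior (1). Write $t_+=\max(t,0)$ and $\epsilon_-=\max(-\epsilon,0)$.

**Theorem 2.** *In each case of Theorem 1,*

$$\begin{aligned}\mathbb E\ln Z&=N\ln2+M\beta^2/2+D+O(1),\\ S&=\mathbb E\ln Z-M\int Dz\,\ln\cosh(\beta^2+\beta z)+O(1),\end{aligned}\tag{7}$$

*where $D$, the relative entropy of the data with respect to uniform noise, satisfies*

$$D=-\tfrac14\ln\big(\epsilon_-+N^{-1/3}\big)+(1+o(1))\frac{t_+^3}{12}+O(1).\tag{8}$$

Reference [2] predicts an entropy crisis, which for small $\beta$ would precede $\alpha_c$. The quantity that becomes negative there is $(1-\beta\partial_\beta)\ln Z$. Since $2^MZ$ is the partition function of the pair $(\xi,h)$, this quantity is the joint entropy minus $M\ln2$, and it need not be positive. The entropy of the feature satisfies $S\ge Ne^{-\alpha\beta^2}\ln2$ for all parameters (Appendix C).

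## III. Cavity analysis and comparison of channels

In this section $p>0$ is arbitrary subject to $\epsilon\le1$, and the constants do not depend on $p$. We write $X=NR$ and $X'=MR'$, with replica indices when needed.

### A. A percolation bound

Place the spins on the complete bipartite graph with $N$ visible and $M$ hidden vertices. For an edge $e=(i,a)$ put $x_e=\xi_ih_a$. A symmetric law $\omega$ on $[-1,1]$ defines a channel whose output $T_e$ has law $(1+Tx_e^*)\,\omega(dT)$. Call the channel *admissible* if $\int T^2d\omega=p$. We use three such channels.

- The RBM has $T_e=\theta\sigma_i^a$.
- The erasure channel has $T_e=x_e^*$ with probability $p$, and $T_e=0$ otherwise.
- The Gaussian channel has $T_e=\tanh(\sqrt s\,Y_e)$, where $Y_e=\sqrt s\,x_e^*+W_e$ and $W_e$ is standard normal. Admissibility gives $s=p+O(p^2)$.

Let $x_A$ be the product of the spins in a vertex set $A$. Let $\langle\cdot\rangle_e$ be the posterior without $T_e$, and put $m_e=\langle x_e\rangle_e$ and $\Gamma=\langle x_Ax_e\rangle_e-m_e\langle x_A\rangle_e$. Given the other data, $T_e$ has law $(1+Tm_e)\omega(dT)$, and $\langle x_A\rangle=\langle x_A\rangle_e+T_e\Gamma/(1+T_em_e)$. Hence

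$$\mathbb E\langle x_A\rangle^2=\mathbb E\langle x_A\rangle_e^2+\mathbb E\Big[\Gamma^2\int\frac{T^2\,\omega(dT)}{1-T^2m_e^2}\Big],\tag{9}$$

where the bracket is zero if $|m_e|=1$.

Thus deleting an edge lowers $\mathbb E\langle x_A\rangle^2$, and replacing its channel by the erasure channel raises it. The same holds for every moment $\mathbb E\langle X^jX'^k\rangle$, which is a sum of such terms. This is information percolation [17].

With erasures on all edges, $x_v^0x_v^1$ is an independent uniform sign on each cluster $\mathcal C$ of revealed edges. Let $|\mathcal C|$ count the visible vertices of $\mathcal C$. Even moments of sums of random signs are at most the Gaussian ones, so

$$\mathbb E\langle X^{2k}\rangle\le(2k-1)!!\,\mathbb E\,\Sigma^k,\qquad \Sigma=\sum_{\mathcal C}|\mathcal C|^2.\tag{10}$$

Appendix A deduces the following bounds.

**Lemma 1.** *Consider any admissible channel.*

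*(a) If $\epsilon\le-N^{-1/3}$ and $\mu_k=(2k-1)!!\,(N/|\epsilon|)^k$, then*
$$\mathbb E\langle X^{2k}\rangle\le\mu_k\Big(1+\frac{C_k}{N|\epsilon|^3}\Big),\qquad\mathbb E\langle X'^{2k}\rangle\le C_k\mu_k,\qquad\mathbb E\langle XX'\rangle\le\frac{NMp}{|\epsilon|}.$$

*(b) If $\delta=\max(\epsilon,N^{-1/3})$, then $\mathbb E\langle R^{2k}+R'^{2k}\rangle\le C_k\delta^{2k}$.*

### B. The approach from below

Let $\mathbb E_{N,M}$ refer to the RBM channel on the graph with the indicated sizes, at fixed $p$.

**Lemma 2.** *For odd $n$,*

$$\mathbb E_{N,M}\langle X^{n+1}\rangle\ge nN\,\mathbb E_{N-1,M}\langle X^{n-1}\rangle+Np\,\mathbb E_{N-1,M}\langle X^nX'\rangle-\mathrm{err},\tag{11}$$

$$\mathbb E_{N,M}\langle X^nX'\rangle\ge Mp\,\mathbb E_{N,M-1}\langle X^{n+1}\rangle-\mathrm{err}.\tag{12}$$

*Here $\mathrm{err}=(N+M)p^2\,\mathbb E\langle|X|^{n+2}+|X'|^{n+2}\rangle$, evaluated in the smaller system.*

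*Proof.* Delete a vertex $o\notin A$, and let $\langle\cdot\rangle_-$ be the resulting posterior. Estimate $x_A^*x_o^*$ by $\hat x=\sum_vT_{ov}\langle x_Ax_v\rangle_-$, where $v$ runs over the layer opposite to $o$. For any estimator,
$$\mathbb E\langle x_Ax_o\rangle^2\ge2\,\mathbb E[x_A^*x_o^*\hat x]-\mathbb E\hat x^2.$$
Given $x^*$ and the other data, the $T_{ov}$ are independent, with means $p\,x_o^*x_v^*$ and variances at most $p$. Therefore
$$\mathbb E\langle x_Ax_o\rangle^2\ge p\sum_v\mathbb E\langle x_Ax_v\rangle_-^2-p^2\,\mathbb E\Big(\sum_vx_v^*\langle x_Ax_v\rangle_-\Big)^2 .$$

Sum this over $x_A=\xi_{i_1}\cdots\xi_{i_n}$ with all $i_j\ne o$. The last expectation sums to $\mathbb E\langle X_{12}^nX'_{01}X'_{02}\rangle_-$ if $o$ is visible, and to $\mathbb E\langle X_{12}^nX_{01}X_{02}\rangle_-$ if $o$ is hidden. Hölder's inequality bounds both.

Summing over hidden $o$ gives (12). For visible $o$, put $\tau_o=x_o^0x_o^1$ and $X_-=X-\tau_o$. Then $\mathbb E\langle X^{n+1}\rangle=N\,\mathbb E\langle\tau_o(X_-+\tau_o)^n\rangle$. Every term of the binomial expansion has nonnegative expectation. Keeping the first two, and deleting the edges at $o$ in the second, gives (11). ∎

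*Proof of Theorem 1(i).* Let $\epsilon\le-N^{-1/3}$. For $k\ge1$ put
$$\Delta_k(j)=\big(1-\mathbb E_{N-j,M-j}\langle X^{2k}\rangle/\mu_k\big)_+$$
if $j<\min(N,M)/2$, and $\Delta_k(j)=1$ otherwise. Put $\Delta_0=0$.

Even moments in smaller systems are smaller, so Lemma 1(a) and Hölder's inequality bound all the errors in Lemma 2. Insert (12) into (11) and use $(2k-1)N\mu_{k-1}=|\epsilon|\mu_k$. This gives
$$\Delta_k(j)\le|\epsilon|\,\Delta_{k-1}(j+1)+(1-|\epsilon|)\,\Delta_k(j+1)+C_k\Big(\frac{j+1}N+\frac1{\sqrt{N|\epsilon|}}\Big).$$
For $j\ge\min(N,M)/2$ the inequality is trivial. Iteration in $j$ and induction on $k$ yield
$$\Delta_k(j)\le C_k\Big(\frac j{N|\epsilon|}+(N|\epsilon|^3)^{-1/2}\Big).$$
Together with Lemma 1(a) and (12), we obtain

$$\frac{\mathbb E\langle X^{2k}\rangle}{\mu_k}=1+O\big((N|\epsilon|^3)^{-1/2}\big),\qquad\frac{\mathbb E\langle XX'\rangle}{NMp/|\epsilon|}=1+O\big((N|\epsilon|^3)^{-1/2}\big).\tag{13}$$

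Odd moments of $X$ vanish by the symmetry $x\to-x$. The method of moments finishes the proof. ∎

### C. From binary to Gaussian data

**Lemma 3.** *Let $f$ be a function of $n$ replicas with $|f|\le1$. The values of $\mathbb E\langle f\rangle$ for the RBM and Gaussian channels differ by at most $C_n\max(\epsilon,N^{-1/3})$.*

*Proof.* Let $\omega_0,\omega_1$ be the two laws. Put the admissible channel $\omega_u=(1-u)\omega_0+u\omega_1$ on every edge. For each $e$, we have $\mathbb E\langle f\rangle=\mathbb E\int\phi_e\,d\omega_u$, where
$$\phi_e(T)=\frac{\langle f\prod_{\gamma\le n}(1+Tx_e^\gamma)\rangle_e}{(1+Tm_e)^{n-1}}.$$
Thus $\partial_u\mathbb E\langle f\rangle=\sum_e\mathbb E\int\phi_e\,d(\omega_1-\omega_0)$.

We have $|\phi_e|\le2$, and its derivatives are bounded on $|T|\le1/2$. So it equals its Taylor polynomial of degree five up to $O(T^6)$. The two laws are symmetric and have equal second moments. Their fourth and sixth moments are $O(N^{-2})$ and $O(N^{-3})$. Up to a total error $O(1/N)$, only the coefficient of $T^4$ contributes.

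Represent powers of $m_e$ by fresh replicas. This coefficient is then a fixed linear combination of terms $\langle f x_e^{\gamma_1}x_e^{\gamma_2}x_e^{\gamma_3}x_e^{\gamma_4}\rangle_e$ with four distinct indices. By the same expansion, restoring the edge changes the expectation of such a term by $O(1/N)$.

The average over $e$ of the product of the four spins is bounded in modulus by $|R_{(4)}|$, where $R_{(4)}=N^{-1}\sum_i\xi_i^{\gamma_1}\xi_i^{\gamma_2}\xi_i^{\gamma_3}\xi_i^{\gamma_4}$. Finally,
$$\mathbb E\langle R_{(4)}^2\rangle=N^{-2}\sum_{i,j}\mathbb E\langle\xi_i\xi_j\rangle^4\le\mathbb E\langle R^2\rangle.$$
Apply Lemma 1(b) and integrate over $u$. ∎

The distribution of the random measure in Theorem 1(ii) is determined by the averages $\mathbb E\prod_j\langle f_j(R/\ell)\rangle$, for bounded Lipschitz $f_j$. Lemma 3 covers these by the Nishimori identity. It therefore suffices to prove (ii) and (iii) for Gaussian data. Convergence of moments then follows from Lemma 1(b).

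## IV. The spherical model and the spectral edge

From now on $\epsilon\to0$, and either $t$ converges or $t\to+\infty$.

### A. From the cube to the sphere

Write $u=\xi/\sqrt N$, $v=h/\sqrt M$ and $J=\sqrt{sNM}$. The data form the matrix $Y=Ju^*v^{*\mathrm T}+W$, and the posterior weight is $e^{Ju^{\mathrm T}Yv}$. Let $Z_{\rm c}$ and $Z_{\rm s}$ be its averages over the two rescaled cubes and over the two unit spheres. Let $\langle\cdot\rangle_{\rm s}$ be the Gibbs average on the spheres, and put $\Lambda=Z_{\rm c}/Z_{\rm s}$.

Both $e^{-J^2/2}Z_{\rm c}$ and $e^{-J^2/2}Z_{\rm s}$ are probability densities relative to pure noise, and the first is the density of $Y$. Hence

$$\mathbb E\,\Lambda^{-1}=1.\tag{14}$$

Given $x^*$, the law of $Y$ is invariant under $Y\mapsto OYO'^{\mathrm T}$, where $O,O'$ are orthogonal and fix $u^*,v^*$. Let $\mathcal I$ be the $\sigma$-field generated by $x^*$ and the invariant functions of $Y$.

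Let $\mathcal E$ be the event that $\|Y\|\le C_0\sqrt N$ and that the six overlaps among $x^0,x^1,x^2$ are at most $\rho$ in modulus. For a large constant $C_0$, Lemma 1(b) gives $\mathbb E\langle1_{\mathcal E}\rangle\to1$ whenever $\rho\gg\max(\epsilon,N^{-1/3})$.

**Lemma 4.** *Let $N^{-1/2}\le\rho=o(1)$. Let $f\ge0$ be a function of $(R_{01},R_{02})$ that may also depend on $\mathcal I$, and let $f^+$ be its supremum over balls of radius $C/N$. Then*

$$\mathbb E\big[\Lambda^2\langle f1_{\mathcal E}\rangle\mid\mathcal I\big]\le e^{C(N\rho^4+\rho)}\langle f^+\rangle_{\rm s}.\tag{15}$$

*Proof.* Let $Q=(r_1,r_2,r_3)=(R_{01},R_{02},R_{12})$. Under the cube prior, $Q$ is determined by the four multinomial counts $N(1+\varsigma_1r_1+\varsigma_2r_2+\varsigma_1\varsigma_2r_3)/4$, with $\varsigma_j=\pm1$. It lies in a translated lattice whose cells have volume $16/N^3$. By Stirling's formula, the mass at a point with $|Q|\le C\rho$, divided by this volume, is
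$$(N/2\pi)^{3/2}\exp\big\{-N|Q|^2/2+Nr_1r_2r_3+O(N\rho^4+\rho)\big\}.$$

Under the spherical prior, $Q$ has density
$$(1+O(1/N))\,(N/2\pi)^{3/2}\,(1-|Q|^2+2r_1r_2r_3)^{(N-4)/2}.$$
This has the same expansion, and it varies by a factor $e^{O(\rho)}$ across a cell. The same statements hold for the hidden overlaps $Q'$.

Let $\mathcal L(Q,Q')$ be the average of $\exp(J\sum_{\gamma=1,2}u^{\gamma\mathrm T}Yv^\gamma)$ over all spherical pairs with these overlaps. Averaging over $O,O'$ shows that $\mathbb E[Z_{\rm c}^2\langle f1_{\mathcal E}\rangle\mid\mathcal I]$ is the mean of $f1_{\mathcal E}\mathcal L$ under the cube prior. Likewise, $Z_{\rm s}^2\langle f^+\rangle_{\rm s}$ is the mean of $f^+\mathcal L$ under the spherical prior.

It remains to compare $\mathcal L$ with its cell averages. Take the cells to be parallelepipeds centered at the lattice points. By the Cholesky decomposition, $u^1,u^2$ are linear combinations of $u^*$ and a uniform orthonormal pair perpendicular to $u^*$, with coefficients smooth in $Q$. Represent $v^1,v^2$ in the same way.

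For fixed orthonormal pairs, the exponent has Hessian $O(J\|Y\|)=O(N)$ in $(Q,Q')$. Its linear term averages to zero over a cell, and the cell has diameter $O(1/N)$. By Jensen's inequality, the cell average of $\mathcal L$ is at least $e^{-C/N}$ times its central value. Sum over cells and divide by the $\mathcal I$-measurable quantity $Z_{\rm s}^2$. ∎

The rest of this section proves the following proposition.

**Proposition 5.** *(a) If $t\to t_0$, the law of $R/\ell$ under $\langle\cdot\rangle_{\rm s}$ converges in distribution to $\mathcal P_{t_0}$.*

*(b) If $t\to\infty$ and $\eta>0$, then with probability tending to one,*
$$\big\langle1\{\big||R|/(t\ell)-1\big|>\eta\}\big\rangle_{\rm s}\le e^{-c_\eta N\epsilon^3}.$$

*Proof of Theorem 1(ii) and (iii).* For (ii), take $\rho=N^{-3/10}$. Equations (14) and (15) give
$$\mathbb E\big[\langle1_{\mathcal E}\rangle(\Lambda^2+2\Lambda^{-1}-3)\big]\le o(1).$$
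The expression in parentheses equals $(\Lambda-1)^2(\Lambda+2)/\Lambda$, so $\Lambda\to1$ in probability.

For a bounded Lipschitz function $\phi$, put $\bar\phi(R)=\phi(R/\ell)-\langle\phi(R/\ell)\rangle_{\rm s}$. Apply (15) to
$$f=\bar\phi(R_{01})\bar\phi(R_{02})+4\|\phi\|_\infty^2 .$$
Here $\langle f^+\rangle_{\rm s}=4\|\phi\|_\infty^2+o(1)$. Since $f$ is bounded and $\Lambda\to1$, we get $\mathbb E\langle\bar\phi\rangle^2\to0$. Proposition 5(a) now gives (ii).

For (iii), take $\rho=\epsilon^{7/8}$, so that $N\rho^4=o(N\epsilon^3)$. Let $f$ be the indicator of $\big||R|/(t\ell)-1\big|>2\eta$. Equation (15) and Proposition 5(b) give $\Lambda^2\langle f1_{\mathcal E}\rangle\to0$ in probability. By (14), $\Lambda^{-1}$ is tight. Hence $\langle f\rangle\to0$ in probability. ∎

### B. Reduction to the edge of the spectrum

By rotation invariance, we may take $u^*,v^*$ uniform on their spheres. Put $b=sN=\kappa\sqrt{1+\epsilon}+O(1/N)$.

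We first integrate out $v$. The weight of $u$ becomes $\Omega(\|Y^{\mathrm T}u\|^2)$, where $\Omega(x)={}_0F_1(M/2;bMx/4)$. This Bessel function satisfies
$$x\Omega''+\tfrac M2\Omega'=\tfrac{bM}4\Omega$$
and has the classical product form $\prod_j(1+x/x_j)$ with $x_j>0$. Consequently, for $x\ge0$,
$$0\le-(\ln\Omega)''(x)\le-(\ln\Omega)''(0)=\frac{b^2}{2M+4}.$$
At $x_0=(1+b)M$, the differential equation then gives $B:=2(\ln\Omega)'(x_0)=b/(1+b)+O(1/N)$. Thus

$$\Omega(x)\propto e^{Bx/2}\,\psi\Big(\frac{x-x_0}{\sqrt N}\Big),\qquad e^{-Cy^2}\le\psi(y)\le1,\quad|\psi'(y)|\le C|y|.\tag{16}$$

We call the measure on the sphere obtained by dropping $\psi$ the *Bingham measure*.

The vector $Y^{\mathrm T}u^*$ is rotation invariant and, given $u^*$, independent of $(I-u^*u^{*\mathrm T})Y$. Replacing its length by that of an independent standard Gaussian vector in $\mathbb R^M$ turns $Y$ into a standard Gaussian matrix $\tilde W$, independent of $u^*$. Hence
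$$\mathsf A:=YY^{\mathrm T}/M=\Pi\mathsf A_0\Pi,\qquad\mathsf A_0=\tilde W\tilde W^{\mathrm T}/M,\qquad\Pi=(I+b'u^*u^{*\mathrm T})^{1/2},$$
where $b'=b+O_P(N^{-1/2})$.

Use the edge coordinate $z(\zeta)=(1+\kappa)^2(1+\kappa\ell^2\zeta)$. Its slope $z'$ satisfies $Nz'=\kappa(1+\kappa)/\ell$. Write the ordered eigenvalues of $\mathsf A_0$ and $\mathsf A$ as $z(\chi_k^N)$ and $z(\tilde\chi_k)$. When $b'>0$ they interlace:
$$\tilde\chi_1\ge\chi_1^N\ge\tilde\chi_2\ge\chi_2^N\ge\cdots.$$
The squared coordinates of $u^*$ in an eigenbasis of $\mathsf A_0$ can be written as $\nu_k/(N\bar\nu)$. Here the $\nu_k$ are as in (4) and independent of $\mathsf A_0$, and $\bar\nu=1+O_P(N^{-1/2})$ is their mean. Put
$$\mathfrak m_N(\zeta)=\sum_k\frac1{\zeta-\chi_k^N}-\frac1\ell,\qquad\mathfrak g_N(\zeta)=\sum_k\frac{\nu_k}{\zeta-\chi_k^N}-\frac1\ell.$$

**Lemma 6.** *(a) The limits (4) exist. Jointly with the points, $(\mathfrak m_N,\mathfrak g_N)$ converges in distribution to $(\mathfrak m,\mathfrak g)$, locally uniformly away from the poles. Almost surely $\sum_k(1+|\chi_k|)^{-1}=\infty$, and $\mathfrak g(\zeta)\to-\infty$ as $\zeta\to+\infty$.*

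*(b) If $w\to\infty$ and $w\ell\to0$, then $\mathfrak m_N(w^2\zeta)/w$ and $\mathfrak g_N(w^2\zeta)/w$ tend to $-\sqrt\zeta$ in probability, locally uniformly on $\mathbb C\setminus(-\infty,0]$.*

The proof is in Appendix B.

In an eigenbasis of $\mathsf A$, set $y_k=\sqrt{BMz'}\,u_k$ and $d_k=u_k^*/(\ell\sqrt{BMz'})$. Then $R/\ell=\sum_kd_ky_k$. The Bingham measure has weight

$$\exp\Big(\frac12\sum_k\tilde\chi_ky_k^2\Big)\quad\text{on the sphere}\quad\|y\|^2=BMz'=:\frac1\ell+\frac{\hat t}2.\tag{17}$$

Define
$$G=u^{*\mathrm T}(z-\mathsf A_0)^{-1}u^*=\frac{1+\ell\mathfrak g_N}{\kappa(1+\kappa)\bar\nu},\qquad K_N=\frac{1+b'-b'zG}{(1+\kappa)\ell}.$$
The rank-one perturbation formulas give
$$\frac{\det(z-\mathsf A)}{\det(z-\mathsf A_0)}=(1+\kappa)\ell K_N,\qquad u^{*\mathrm T}(z-\mathsf A)^{-1}u^*=\frac G{(1+\kappa)\ell K_N}.$$
Therefore

$$\tilde{\mathfrak m}_N:=\sum_k\frac1{\zeta-\tilde\chi_k}-\frac1\ell=\mathfrak m_N+\frac{K_N'}{K_N},\qquad V_N:=\sum_k\frac{d_k^2}{\zeta-\tilde\chi_k}=\frac{\kappa^2G}{BK_N}.\tag{18}$$

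Let $w=\max(1,t/2)$, so that $w\ell\to0$. Substituting the values of $b'$, $B$ and $\bar\nu$ gives

$$\hat t=t+o(w),\qquad K_N=-\frac t2-\mathfrak g_N+o_P(w),\qquad V_N=\frac{1+o_P(1)}{K_N}.\tag{19}$$

These hold uniformly wherever $\zeta=O(w^2)$ and $\mathfrak g_N=O(w)$. The additive errors are $O_P(N^{-1/6}+\ell w^2)$.

Finally we express the argument of $\psi$ in these coordinates. For real $\zeta_0$, put $H=N^{-1/2}[\sum_k(\zeta_0-\tilde\chi_k)y_k^2-N]$. On the sphere (17), the sum equals $B(Mz(\zeta_0)-\|Y^{\mathrm T}u\|^2)$. Since
$$(1+\kappa)^2-\kappa^2(1+b)/b-(1+b)=-(b-\kappa)^2/b,$$
we obtain

$$\frac{\|Y^{\mathrm T}u\|^2-x_0}{\sqrt N}=-\frac HB+O\big(\sqrt N(\epsilon^2+\ell^2|\zeta_0|)+N^{-1/2}\big).\tag{20}$$

### C. Inside the window

*Proof of Proposition 5(a).* By Skorokhod's representation, assume that the convergences in Lemma 6(a) and (19) are almost sure. Fix a realization, and choose $\zeta_0$ as in (5) for $t=t_0$.

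For large $N$ we have $\zeta_0>\chi_1^N$ and $K_N(\zeta_0)>0$. The determinant formula and interlacing give $\zeta_0>\tilde\chi_1$. The function $t_0/2+\mathfrak g$ has no nonreal zeros and decreases on $(\chi_1,\infty)$. Hence, locally uniformly on a neighborhood of $\{\operatorname{Re}\zeta\ge\zeta_0\}$,
$$V_N\to V,\qquad\tilde{\mathfrak m}_N\to\mathfrak m-V'/V.$$

Put $e_k=1/(\zeta_0-\tilde\chi_k)$ and $y_k=\sqrt{e_k}\,g_k$, with independent standard normal $g_k$. The Bingham measure is the law of $y$ given $\Theta=0$, where $\Theta=\|y\|^2-1/\ell-\hat t/2$. Also $H=(\|g\|^2-N)/\sqrt N$.

Let $\pi_N$ be the density of $\Theta$ at zero. Fourier inversion and Gaussian integration give

$$\begin{aligned}\pi_N\,\mathbb E_g\big[e^{i\tau R/\ell+i\tau'H}\mid\Theta=0\big]&=\varpi^{-N/2}e^{-i\tau'\sqrt N}\int\frac{d\lambda}{2\pi}\,e^{\Psi_N(\lambda)},\\ \Psi_N(\lambda)&=-\frac12\int_{\zeta_0}^\zeta\tilde{\mathfrak m}_N-\frac{i\lambda\hat t}2+\frac{i\lambda}\ell\Big(\frac1\varpi-1\Big)-\frac{\tau^2V_N(\zeta)}{2\varpi},\end{aligned}\tag{21}$$

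where $\varpi=1-2i\tau'/\sqrt N$ and $\zeta=\zeta_0-2i\lambda/\varpi$.

The modulus of the integrand, including the prefactor, is at most $\prod_{k\le3}|\varpi-2i\lambda e_k|^{-1/2}$. By interlacing $e_3$ is bounded below, so this is at most $C(1+|\lambda|)^{-3/2}$. Moreover $\ell\sqrt N\to\infty$. By dominated convergence, (21) tends to
$$e^{-\tau'^2}\,\frac{I_{t_0}(\tau)}{4\pi i\sqrt{V(\zeta_0)}},$$
which is continuous in $(\tau,\tau')$.

We next show that $\liminf\pi_N>0$. The mean and variance of $\Theta$ are bounded, because $\tilde{\mathfrak m}_N(\zeta_0)$ and $\tilde{\mathfrak m}_N'(\zeta_0)$ converge. By interlacing and Lemma 6(a), $\liminf_N\sum_{k\le n}e_k$ can be made arbitrarily large by choosing $n$ large and fixed.

By Chebyshev's inequality, $\Theta-\sum_{k\le n}e_kg_k^2$ then lies in a fixed compact subset of $(-\infty,0)$ with probability at least $1/2$. The density of the independent variable $\sum_{k\le n}e_kg_k^2$ is bounded below on compact subsets of $(0,\infty)$, uniformly in $N$. This proves the claim, and so $I_{t_0}(0)\ne0$.

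By Lévy's continuity theorem, $\mathcal P_{t_0}$ is a probability measure. Under the Bingham measure, $(R/\ell,H)$ converges to the product of $\mathcal P_{t_0}$ and a centered normal law of variance two. The law of $R/\ell$ at finite $N$ does not involve $\zeta_0$, so neither does its limit.

It remains to restore $\psi$. By (16), every subsequence has a further subsequence along which $B$ converges and $\psi$ converges locally uniformly to a positive bounded continuous function. By (20), the reweighting then depends in the limit only on $H$. It leaves the limiting law of $R/\ell$ unchanged. ∎

### D. Above the window

*Proof of Proposition 5(b).* Now $w=t/2\to\infty$ and $w^3\asymp N\epsilon^3$. All estimates on the spectrum below hold with probability tending to one.

By Lemma 6(b) and (19), $K_N(w^2\zeta)/w\to\sqrt\zeta-1$. By Hurwitz's theorem, $K_N$ has a simple zero asymptotic to $w^2$. This zero is $\tilde\chi_1$, since $\tilde\chi_2,\tilde\chi_3=O_P(1)$ by interlacing.

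On the circle $|\zeta-1|=1/2$, Eqs. (18) and (19) give
$$wV_N(w^2\zeta)\to\frac1{\sqrt\zeta-1},\qquad\frac{\tilde{\mathfrak m}_N(w^2\zeta)}w\to-\sqrt\zeta.$$
Cauchy's formula gives the residues and the regular parts at $\tilde\chi_1$. With $e_k=1/(\tilde\chi_1-\tilde\chi_k)$ and sums over $k\ge2$, we find

$$d_1^2\sim2w,\qquad\sum d_k^2e_k\le\frac Cw,\qquad\frac1\ell-\sum e_k\sim w,\qquad\sum e_k^2\le\frac Cw,\qquad e_2\sim e_3\sim\frac1{w^2}.\tag{22}$$

Eliminate $y_1$ in (17). Under $\langle\cdot\rangle_{\rm s}$, the other coordinates have the law of $y_k=\sqrt{e_k}\,g_k$ reweighted by $\psi\,U^{-1/2}1_{U>0}$, where
$$U=y_1^2=\frac1\ell+\frac{\hat t}2-\sum e_kg_k^2,\qquad\frac R\ell=\pm d_1\sqrt U+\sum d_ky_k .$$
By (22), $\mathbb E_gU\sim2w$.

We may assume $\eta<1$. Let $\mathcal B$ be the event that $|U-2w|>\eta w/2$ or $|\sum d_ky_k|>\eta w/2$. Outside $\mathcal B$ we have $\big||R|/(t\ell)-1\big|\le\eta$ for large $N$. Bernstein's inequality and the Gaussian tail bound, together with (22), give $\mathbb P_g(\mathcal B)\le4e^{-c_\eta w^3}$.

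The terms $k=2,3$ show that $U$ has density at most $Cw^2$. Hence $\mathbb E_g[U^{-3/4}1_{U>0}]\le Cw^2$. By Hölder's inequality and $\psi\le1$, the unnormalized weight of $\mathcal B$ is at most $Cw^{4/3}e^{-c_\eta w^3/3}$.

For the total weight, apply (20) with $\zeta_0=\tilde\chi_1$. With Gaussian probability at least $1/2$, we have $w\le U\le3w$ and the argument of $\psi$ is $O(1+\sqrt N\epsilon^2)$. By (16), the total weight is at least $cw^{-1/2}e^{-CN\epsilon^4}$. Since $N\epsilon^4=o(w^3)$, the ratio satisfies the stated bound. ∎

## V. Conclusion

The learning transition of the binary RBM takes place over a number of examples of order $N^{2/3}$. In this range the posterior overlap is governed by the edge of a Wishart spectrum, and the discreteness of the synapses and of the data drops out. The feature strength enters only through the scales $\ell$ and $t$. The same function $\Phi$ therefore describes the learning curve for every $\beta$, from Gaussian fluctuations below the transition to the replica value above it.

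We have not determined the fluctuations of $|R|$ around $q_{\rm RS}$ above the window. The proofs also use the Nishimori identity throughout, so they do not cover inference at a mismatched temperature or with the Hopfield approximation of [2].

## Appendix A: Percolation estimates

We prove Lemma 1 using (10). The bounds for the hidden layer follow by the same argument with the layers exchanged.

*Part (a).* Let $\mathcal C(i)$ be the cluster of a visible vertex $i$. Counting paths gives
$$\mathbb P(i\leftrightarrow a)\le p/|\epsilon|,\qquad\mathbb E|\mathcal C(i)|\le1/|\epsilon|.$$
The first inequality gives the bound on $\mathbb E\langle XX'\rangle$.

Counting paths also shows that the expected total size of the cluster of any vertex is at most $\bar s=C/|\epsilon|$. The tree-graph inequality [20] bounds its $n$th moment by $C_n\bar s^{\,2n-1}$.

The variable $\Sigma^k$ counts $k$-tuples of connected pairs of visible vertices. Partition the pairs according to their clusters. Connections in different clusters use disjoint edges, so the van den Berg–Kesten inequality [21] gives
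$$\mathbb E\Sigma^k\le\sum_{\text{partitions of }\{1,\dots,k\}}\ \prod_{\text{blocks }\mathsf b}N\,\mathbb E|\mathcal C(i)|^{2|\mathsf b|-1}.$$
A singleton contributes at most $N/|\epsilon|$. A block of size $j$ contributes at most $C_j(N/|\epsilon|)^j(N|\epsilon|^3)^{1-j}$. This proves (a).

*Part (b).* Since $\Sigma$ increases when edges are added, we may assume $\epsilon=\delta$. Then $Np$ and $Mp$ are of order one. For $n\le n_0=\lfloor\delta^{-2}\rfloor$, mark each visible vertex with probability $1/n$. Let $U_n$ be the number of visible vertices connected to a mark.

Give every vertex its own sequence of independent Bernoulli($p$) variables. Explore from the marks, processing one reached vertex at a time. When the $j$th vertex of a layer is processed, decide its edge to each unreached vertex by the $j$th variable of that vertex.

Let $L_1(j)$ count the hidden vertices with a success among their first $j$ variables. Let $L_2(j')$ count the visible vertices that are marked or have a success among their first $j'$ variables. Both counts are binomial. If $L_1(j)\le j'$ and $L_2(j')\le j$, then by induction the exploration never reaches more than $j$ visible and $j'$ hidden vertices.

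Take $j=\lfloor yN\rfloor$ and $j'=\lfloor Mpj\rfloor$, with $C_1n^{-1/2}\le y\le1$. For $j\ge2$ and bounded $pj$, we have $1-(1-p)^j\le pj-c(pj)^2$. Therefore
$$\mathbb EL_1(j)\le j'+1-cNy^2,\qquad\mathbb EL_2(j')\le j+\delta Ny+N/n-cNy^2.$$
For large $C_1$, both means lie below their thresholds by at least $cNy^2/2$. The variances are $O(Ny)$, so Bernstein's inequality gives $\mathbb P(U_n>yN)\le2e^{-c'Ny^3}$. Since $Nn^{-3/2}\ge1$, it follows that $\|U_n\|_k\le C_kN/\sqrt n$.

Let $N_n$ count the visible vertices in clusters with $|\mathcal C|\ge n$. Given the graph, the mean of $U_n$ is at least $(1-e^{-1})N_n$. Hence $\|N_n\|_k\le C_kN/\sqrt n$. Finally, $\Sigma\le\sum_{n\le n_0}N_n+N_{n_0}^2$, so
$$\|\Sigma\|_k\le C_k(N/\delta+N^2\delta^2)\le2C_kN^2\delta^2 .$$
This proves (b). ∎

## Appendix B: The resolvent at the edge

We first show that, for $f_N=\mathfrak m_N$ or $\mathfrak g_N$ and $1\le L\le\ell^{-2}$,

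$$\big\|f_N(iL)+\sqrt{iL}\big\|_2\le C(L^{-1/4}+\ell L).\tag{B1}$$

Let $z=z(iL)$, $\eta=\operatorname{Im}z=z'L$, $\mathcal G=(z-\mathsf A_0)^{-1}$ and $m=N^{-1}\operatorname{tr}\mathcal G$. Define
$$P=\kappa^2zm^2-(z+\kappa^2-1)m+1,\qquad\Xi=z+\kappa^2-1-2\kappa^2zm,\qquad\Xi_0=\sqrt{i\eta(4\kappa+i\eta)}.$$
Then $4\kappa^2zP=\Xi^2-\Xi_0^2$, and
$$\operatorname{Im}\Xi=\eta+2\kappa^2\eta N^{-1}\operatorname{tr}(|\mathcal G|^2\mathsf A_0).$$
In particular $\operatorname{Im}\Xi>0$ and $\operatorname{tr}(|\mathcal G|^2\mathsf A_0)\le CN|\Xi|/\eta$.

Apply Gaussian integration by parts to $N(zm-1)=M^{-1}\sum_{i,a}\tilde W_{ia}(\mathcal G\tilde W)_{ia}$, multiplied by $\bar P$. This gives
$$\mathbb E|P|^2=-\frac1{NM}\,\mathbb E\Big[\bar P\operatorname{tr}(\mathcal G^2\mathsf A_0)-\frac{2\bar\Xi}N\operatorname{tr}(\bar{\mathcal G}^2\mathcal G\mathsf A_0)\Big]\le\frac{C\,\mathbb E|P\Xi|}{N\eta}+\frac{C\,\mathbb E|\Xi|^2}{(N\eta)^2}.$$
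Consequently $\mathbb E|\Xi^2-\Xi_0^2|^2\le C(N\eta)^{-2}\,\mathbb E|\Xi|^2$.

The argument of $\Xi_0$ lies in $[\pi/4,\pi/2]$, so $|\Xi+\Xi_0|\ge c(|\Xi|+|\Xi_0|)$. Writing $\varrho=\mathbb E|\Xi-\Xi_0|^2$, we obtain
$$\varrho\,(\varrho+|\Xi_0|^2)\le C(N\eta)^{-2}(\varrho+|\Xi_0|^2).$$
Thus $\varrho\le C(N\eta)^{-2}$. Solving for $m$ and using $\mathfrak m_N=Nz'm-1/\ell$ gives
$$\|\mathfrak m_N(iL)+\sqrt{iL}\|_2\le C(1/L+\ell L).$$
Taking imaginary parts,

$$\mathbb E\sum_k\frac1{L^2+(\chi_k^N)^2}\le CL^{-1/2}.\tag{B2}$$

The quantity $\mathbb E|\mathfrak g_N(iL)-\mathfrak m_N(iL)|^2$ is twice the left side of (B2). This proves (B1).

*Proof of Lemma 6(a).* We use the soft-edge theorem for real Wishart matrices [22]: in our scaling, $(\chi_k^N)_{k\le n}$ converges in law to $(\chi_k)_{k\le n}$ for every fixed $n$.

By (B2), the sum of $(\chi_k^N)^{-2}$ over $\chi_k^N\le-L$ has mean $O(L^{-1/2})$, with or without the weights $\nu_k$. By Fatou's lemma the same holds for the limiting points. So for fixed $L$ the series in (4) converges absolutely. It is the limit of $f_N(\zeta)-f_N(iL)$, jointly with the points and locally uniformly away from them.

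By (B1), the brackets in (4) for $L$ and $L'$ differ by $O(L^{-1/4}+L'^{-1/4})$ in $L^2$, so they have a limit $f$. Also by (B1), $f_N(iL)+\sqrt{iL}$ tends to zero as $N\to\infty$ and then $L\to\infty$. This proves the convergence of $f_N$ to $f$.

In the limit, $f(iL)+\sqrt{iL}\to0$ in probability, so $f(iL)$ is almost surely unbounded. This forces
$$\sum_k\frac1{1+|\chi_k|}=\sum_k\frac{\nu_k}{1+|\chi_k|}=\infty.$$
For $\zeta>\zeta_1>\chi_1$, monotone convergence now gives $\mathfrak g(\zeta)-\mathfrak g(\zeta_1)\to-\sum_k\nu_k/(\zeta_1-\chi_k)=-\infty$ as $\zeta\to\infty$. ∎

*Proof of Lemma 6(b).* Equation (B1) gives convergence at each point of the positive imaginary axis. The rescaled poles are at most $\chi_1^N/w^2$, which tends to zero.

Consider a real constant plus a sum of simple real poles with positive residues. On compact sets separated from the poles, such a function is bounded by a constant times its modulus at $i$. Vitali's theorem, applied along almost surely convergent subsequences, finishes the proof. ∎

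## Appendix C: Free energy and entropy

*Proof of Theorem 2.* The likelihood ratio of the data with respect to uniform noise is $2^{-N}Z/\cosh^{NM}(\beta/\sqrt N)$. This gives the first line of (7).

By the Nishimori identity,
$$S=\mathbb E\ln Z-M\,\mathbb E\ln\cosh(\beta\,\xi^*\!\cdot\sigma^1/\sqrt N).$$
The variables $h_1^*\xi_i^*\sigma_i^1$ are independent, with mean $\theta$, variance $1-p$ and third central moment $O(N^{-1/2})$. The first four derivatives of $\ln\cosh$ are bounded. Replacing these variables one at a time by Gaussians, with a fourth-order Taylor remainder, shows that the last expectation is $\int Dz\ln\cosh(\beta^2+\beta z)+O(1/N)$. This gives the second line of (7).

To compute $D$, vary $p$ at fixed $N,M$. Adding the edge $e$ increases $D$ by
$$\mathbb E\int(1+Tm_e)\ln(1+Tm_e)\,\omega(dT)=\sum_{k\ge1}\frac{p^k\,\mathbb Em_e^{2k}}{2k(2k-1)}.$$
By (9), $\mathbb Em_e^2=\mathbb E\langle x_e\rangle^2+O(p)$. Therefore $\partial_pD=\frac12\mathbb E\langle XX'\rangle+O(NMp)$. Let $\epsilon',t'$ be the values of $\epsilon,t$ at an intermediate parameter $p'$. Then
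$$D=\int_{-1}^{\epsilon}\frac{\mathbb E_{p'}\langle XX'\rangle}{4NMp'}\,d\epsilon'+O(1).$$

By (13), the range $\epsilon'\le-N^{-1/3}$ contributes $-\frac14\ln(\epsilon_-+N^{-1/3})+O(1)$. By Lemma 1(b), any range of bounded $t'$ contributes $O(1)$. This proves (8) in cases (i) and (ii).

In case (iii), the range $0\le t'\le\sqrt t$ contributes $O(t^{3/2})$ by Lemma 1(b). On the remaining range, use Lemma 2 with $n=1$, applying (11) at sizes $(N+1,M)$ and (12) at sizes $(N,M)$. The errors are $O(N^2\epsilon'^3)$. Theorem 1(iii), applied to the systems of sizes $(N+1,M)$ and $(N,M-1)$, gives
$$\mathbb E_{p'}\langle XX'\rangle\sim\frac{N^2\epsilon'^2}{\kappa(1+\kappa)^2}.$$
This is uniform on the range, because it holds along every sequence in it. The integrand is thus asymptotic to $N\epsilon'^2/[4(1+\kappa)^2]$, and the integral is $(1+o(1))\,t^3/12$. ∎

*Positivity of the entropy.* Revealing $h^*$ can only lower $S$, and it makes the synapses independent. Let $r$ be the resulting posterior probability that $\xi_1=1$. Then $\mathbb E\,2\sqrt{r(1-r)}=(1-p)^{M/2}$. The binary entropy is at least $4r(1-r)\ln2$. By Jensen's inequality and $1-p\ge e^{-\beta^2/N}$, we obtain $S\ge Ne^{-\alpha\beta^2}\ln2$.
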